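# Generic Continuity of Accretive Operators in Weakly Countably Determined Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** It is proved that every accretive operator on a weakly countably determined real Banach space is single-valued outside a σ-cone supported subset of its domain, and norm continuous outside a σ-porous subset. No smoothness or convexity of the norm is assumed. The result covers all reflexive and all weakly compactly generated spaces, and extends theorems of Veselý for separable spaces and for reflexive spaces with Fréchet smooth norm. As a consequence, in these spaces inertial algorithms built from everywhere defined accretive operators have a unique orbit for generic starting points and summable errors. Two bounded, everywhere defined *m*-accretive operators show that a hypothesis on the space is needed. The first, on $\ell_1(\omega_1)$, is nowhere single-valued. The second, on an Asplund space, is single-valued and nowhere continuous.

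**Keywords:** accretive maps; generic continuity; weak compactness; porosity; Hammerstein equations

**MSC:** 47H06; 47H04; 46B26; 47J25

## 1. Introduction

An explicit algorithm for a set-valued operator has to select one value of the operator at each step. For an *m*-accretive operator $A$ on a uniformly smooth real Banach space $E$, Chidume, Adamu and Nnakwe [1] studied the inertial algorithm

$$
\begin{cases}
w_n=z_n+\beta_n(z_n-z_{n-1}),\\
z_{n+1}=w_n-\lambda_n\mu_n-\lambda_n\theta_nw_n,\qquad \mu_n\in Aw_n,\quad n\ge1,
\end{cases}\tag{1}
$$

in which the selection $\mu_n$ is arbitrary. Their preliminaries include the local boundedness theorem of Fitzpatrick, Hess and Kato [2], stated in [1, Lemma 5] for reflexive spaces with no condition on the norm. Their application to the Hammerstein equation $u+KFu=0$, on the other hand, assumes that $F$ and $K$ are single-valued and continuous. It is natural to ask how much of this stronger regularity already follows from accretivity.

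We say that a set-valued map $A$ is *continuous at* $x\in D(A)$ if $Ax$ is a singleton $\{w\}$ and

$$x_n\to x,\quad w_n\in Ax_n\quad\Longrightarrow\quad \|w_n-w\|\to0.$$

For monotone operators the answer is classical. Recall that $E$ is an *Asplund space* if each of its separable subspaces has a separable dual.

**Theorem 1** (Kenderov, [3])**.** *A monotone operator $A:E\to2^{E^*}$ on an Asplund space is continuous at the points of a residual subset of $\operatorname{int}D(A)$.*

Zajíček [4] refined results of this kind by means of cone supported and porous sets. For accretive operators, the most general result known to us is the following. Related results under smoothness assumptions on $E$ and $E^*$ are due to Kolomý [5].

**Theorem 2** (Veselý, [6])**.** *Let $A:E\to2^E$ be accretive.*

(i) *If $E$ is separable, the points of $D(A)$ at which $A$ is not continuous form a set of the first category.*

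(ii) *If $A$ has an accretive extension that is norm-to-weak upper semicontinuous on $\operatorname{int}D(A)$, then $A$ is continuous at the points of a residual subset of $\operatorname{int}D(A)$. In particular, this conclusion holds for every accretive operator if $E$ is reflexive and its norm is Fréchet smooth.*

**Remark 1.**

1. Accretivity depends on the norm, so the smoothness in (ii) cannot be obtained by renorming.
2. Without smoothness, accretivity can be lost in weak limits. In the reflexive space $\mathbb R\oplus_1\ell_2$, the operator given by $A(0,0)=\{(0,0)\}$ and $A(1,0)=\{(-1,e_n):n\ge1\}$ is accretive. It is no longer accretive if the weak limit $(-1,0)$ is added to $A(1,0)$.

**Question 1.** Is every accretive operator on a reflexive space generically continuous, whatever the norm? Is this true in every Asplund space, as for monotone operators, or even in every Banach space, as Theorem 2(i) might suggest?

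The purpose of this paper is to answer the first part in the affirmative and the second in the negative. The affirmative answer holds in every weakly countably determined space, for arbitrary domains, and with a σ-porous exceptional set (Theorem 3). The new content lies in the nonseparable case. We apply the result to (1) and to its Hammerstein version. Finally, we construct counterexamples on $L_1(\mu)$ for every semifinite measure $\mu$ that is not σ-finite, and on an Asplund space.

## 2. Preliminaries

All spaces are real, and operators are identified with their graphs. An operator $A:E\to2^E$ is *accretive* if

$$\|x-y\|\le\|x-y+\lambda(w-v)\|\qquad\text{for all }(x,w),(y,v)\in A,\ \lambda>0.\tag{2}$$

It is *m-accretive* if, in addition, $I+\lambda A$ is onto for some, equivalently for every, $\lambda>0$ (see, e.g., [7]).

**Definition 1** (see [4])**.** An *open cone* is a nonempty open set $\Omega\subset E$ with $t\Omega=\Omega$ for all $t>0$. Let $x\in M\subset E$.

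(i) $M$ is *cone supported at* $x$ if $M\cap V\cap(x+\Omega)=\emptyset$ for some open cone $\Omega$ and some neighbourhood $V$ of $x$.

(ii) $M$ is *porous at* $x$ if there is $\kappa>0$ such that, for all small $r>0$, the ball $B(x,r)$ contains an open ball of radius $\kappa r$ disjoint from $M$.

A set is *cone supported* (*porous*) if it is so at each of its points. Countable unions of such sets are *σ-cone supported* (*σ-porous*).

Cone supported sets are porous, and porous sets are nowhere dense. The points at which an arbitrary set is cone supported (porous) form a cone supported (porous) set.

**Definition 2** (Vašák, [8])**.** A Banach space $Y$ is *weakly countably determined* (WCD) if there are weak\* compact sets $K_n\subset Y^{**}$, $n\ge1$, such that, whenever $w\in Y$ and $\xi\in Y^{**}\setminus Y$, some $K_n$ contains $w$ but not $\xi$.

This property is invariant under renorming. Every closed subspace of a weakly compactly generated space is WCD (see, e.g., [9, Chapter VI]). Examples are separable spaces, reflexive spaces, $c_0(\Gamma)$ for any set $\Gamma$, and $L_1(\mu)$ for σ-finite $\mu$.

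The following lemmas will be needed.

**Lemma 1.** *Let $Y$ be WCD. There are a countable family $\mathcal L$ of subsets of $Y$ and sets $L_m(w)\in\mathcal L$, for $w\in Y$ and $m\ge1$, such that:*

(i) $w\in L_m(w)$;

(ii) *if $v\in L_k(w)$ and $m\ge k$, then $L_m(v)\subset L_k(w)$;*

(iii) *every sequence $\{v_m\}$ with $v_m\in L_m(w)$ for all $m$ has a weak cluster point in $Y$.*

**Proof.** We may assume that the balls $jB_{Y^{**}}$, $j\ge1$, occur among the $K_n$. Let $L_m(w)$ consist of the points of $Y$ lying in every $K_n$ with $n\le m$ and $w\in K_n$. Only countably many sets arise, and (i) and (ii) are clear. A sequence as in (iii) lies eventually in each $K_n$ that contains $w$, and there is at least one such set. Hence it has a weak\* cluster point belonging to all of these sets. By Definition 2, this point is in $Y$. □

For $z\in E$, put $\partial(z):=\{f\in B_{E^*}:f(z)=\|z\|\}$. The next lemma is the usual upper semicontinuity of the duality map.

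**Lemma 2.** *For $u\in E$ and $\rho\in\mathbb R$, the set $\{z:f(u)>\rho\text{ for all }f\in\partial(z)\}$ is empty or is an open cone.*

**Proof.** We have $\partial(tz)=\partial(z)$ for $t>0$. Suppose that $z_n\to z$, $f_n\in\partial(z_n)$ and $f_n(u)\le\rho$. Any weak\* cluster point $f$ of $\{f_n\}$ satisfies $f\in\partial(z)$ and $f(u)\le\rho$. So the complement of the set is closed. □

**Lemma 3** (Stone, [10])**.** *For each $\varepsilon>0$, a metric space has a cover $\bigcup_{i\ge1}\mathcal U_i$ in which every $\mathcal U_i$ is a family of pairwise disjoint open sets of diameter at most $\varepsilon$.*

**Lemma 4** (Rodé, [11]; Godefroy, [12])**.** *Let $H$ be a Banach space. Suppose that a countable set $\mathcal B\subset B_{H^*}$ contains, for each $x\in H$, a functional $f$ with $f(x)=\|x\|$. Then $H^*$ is separable.*

## 3. Main Results

Throughout this section:

(1) $E$ is an arbitrary real Banach space and $A:E\to2^E$ is accretive.

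(2) $Y$ is a closed WCD subspace of $E$, with $\mathcal L$ and $L_m$ as in Lemma 1. The principal case is $Y=E$.

(3) $S:=\{x:Ax\cap Y\ne\emptyset\}$, and $a:S\to Y$ is any map with $a(x)\in Ax$.

By Remark 1, we cannot pass to weak limits in (2). The first lemma shows that weak information about values of $A$ still gives a norm estimate at $x$, provided that the information is available in every cone with vertex $x$.

**Lemma 5.** *Let $(x,w)\in A$, $c\in E$ and $\delta>0$. Suppose that sets $M_k\subset E$, $k\ge1$, satisfy:*

(a) *every sequence $\{v_k\}$ with $v_k\in M_k$ for all $k$ has a weak cluster point in $E$;*

(b) *for every $k$, every open cone $\Omega$ and every finite $\Phi\subset B_{E^*}$, there is $(y,v)\in A$ with*

$$y-x\in\Omega,\qquad v\in M_k,\qquad f(v-c)<\delta\ \text{ for all }f\in\Phi.$$

*Then $\|w-c\|\le\delta$.*

**Proof.** Subtracting $c$ from the values of $A$ and from the sets $M_k$, we may assume that $c=0$. Suppose that $\delta<\rho<\|w\|$, and put $v_0:=w$. We construct $v_k\in M_k$ and $f_k\in B_{E^*}$, $k\ge1$, so that each set

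$$\Omega_k:=\{z:f(v_i)>\rho\ \text{ for all }f\in\partial(z)\text{ and }0\le i\le k\}$$

is nonempty, and hence is an open cone by Lemma 2. Note that $w\in\Omega_0$.

Assume that the construction has been carried out up to $k-1$. By (b), there is $(y,v_k)\in A$ with

$$y-x\in\Omega_{k-1},\qquad v_k\in M_k,\qquad f_j(v_k)<\delta\quad(1\le j<k).$$

For small $s>0$, the vector $z:=y-x+s(v_k-w)$ still belongs to $\Omega_{k-1}$. For *every* $f\in\partial(z)$, inequality (2) gives

$$s\,f(v_k-w)=\|z\|-f(y-x)\ge\|z\|-\|y-x\|\ge0.$$

Thus $f(v_k)\ge f(w)>\rho$, and so $z\in\Omega_k$. Choose $f_k\in\partial(z)$. This completes the construction, and

$$f_j(v_k)<\delta\quad(j<k),\qquad f_j(v_k)>\rho\quad(j\ge k).\tag{3}$$

We finish with Grothendieck's double limit argument [13]. Let $v\in E$ be a weak cluster point of $\{v_k\}$, and let $f$ be a weak\* cluster point of $\{f_j\}$. The first inequality in (3) gives $f_j(v)\le\delta$ for all $j$, so $f(v)\le\delta$. The second gives $f(v_k)\ge\rho$ for all $k$, so $f(v)\ge\rho$. This is a contradiction. □

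The second lemma supplies the centres $c$. Its use of rational combinations of preselected values follows an idea from Srivatsa's work on selectors [14].

**Lemma 6.** *For each $\delta>0$, there are a countable partition $\mathcal T$ of $S$ and a map $c:S\to Y$ such that:*

(i) *if $x\in T\in\mathcal T$, then $c$ is constant on $T\cap V$ for some neighbourhood $V$ of $x$;*

(ii) *for every $y\in S$, every $k$, every open set $O\ni y$ and every finite $\Phi\subset B_{E^*}$, there is $p\in S\cap O$ with*

$$a(p)\in L_k(a(y)),\qquad f(a(p)-c(y))<\delta\ \text{ for all }f\in\Phi.$$

**Proof.** For each $m$, let $\bigcup_i\mathcal U_{m,i}$ be a cover of $E$ given by Lemma 3 with $\varepsilon=1/m$. For $y\in S$, choose an index $i_m(y)$ and a set $U_m(y)\in\mathcal U_{m,i_m(y)}$ containing $y$. For each open set $U$ and each $L\in\mathcal L$ with $U\cap a^{-1}(L)\neq\emptyset$, fix a point $p(U,L)$ of this intersection. Put

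$$p_m(y):=p\big(U_m(y),L_m(a(y))\big).$$

This is defined because the intersection in question contains $y$. We have $p_m(y)\to y$ and $a(p_m(y))\in L_m(a(y))$.

By Lemma 1(iii), the sequence $\{a(p_m(y))\}$ has a weak cluster point $b(y)$, which lies in its norm closed linear span. Choose $n$ and rational numbers $q_1,\dots,q_n$, depending on $y$, such that

$$c(y):=\sum_{m=1}^nq_m\,a(p_m(y))\qquad\text{satisfies}\qquad\|b(y)-c(y)\|<\delta.$$

Label $y$ by the number $n$ and the triples $\big(q_m,i_m(y),L_m(a(y))\big)$, $m\le n$. There are countably many labels. Let $\mathcal T$ be the partition of $S$ according to labels.

For (i), take $V:=U_1(x)\cap\dots\cap U_n(x)$. If $y\in S\cap V$ has the same label as $x$, disjointness gives $U_m(y)=U_m(x)$ for $m\le n$. Hence $p_m(y)=p_m(x)$ for $m\le n$, and $c(y)=c(x)$.

For (ii), the set $\{v:f(v-c(y))<\delta\text{ for all }f\in\Phi\}$ is a weak neighbourhood of $b(y)$. It therefore contains $a(p_m(y))$ for infinitely many $m$. Take such an $m\ge k$ with $p_m(y)\in O$, and put $p:=p_m(y)$. □

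We can now prove the main theorem.

**Theorem 3.** *Let $A$ be an accretive operator on a real Banach space $E$, let $Y\subset E$ be a closed WCD subspace, and let $S=\{x:Ax\cap Y\neq\emptyset\}$. Then:*

(i) *the set of $x\in S$ for which $Ax$ is not a singleton is σ-cone supported;*

(ii) *the set of $x\in S$ at which $A$ is not continuous is σ-porous.*

**Proof.** For $j\ge1$, let $\mathcal T_j$ and $c_j$ be given by Lemma 6 with $\delta=1/j$. Consider the countably many sets

$$T\cap a^{-1}(L),\qquad T\in\mathcal T_j,\quad j\ge1,\quad L\in\mathcal L.$$

Let $N$ consist of the points at which at least one of these sets is cone supported. Then $N$ is σ-cone supported.

*Claim:*

$$\|w-c_j(x)\|\le1/j\qquad\text{for all }x\in S\setminus N,\ w\in Ax,\ j\ge1.\tag{4}$$

Let $x\in T\in\mathcal T_j$, and let $V$ be as in Lemma 6(i). We apply Lemma 5 with $c=c_j(x)$, $\delta=1/j$ and $M_k=L_k(a(x))$. Condition (a) is Lemma 1(iii).

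To verify (b), fix $k$, $\Omega$ and $\Phi$. The set $T\cap a^{-1}(M_k)$ contains $x$ and is not cone supported at $x$. It therefore contains a point $y\in V\cap(x+\Omega)$, and $c_j(y)=c$. Lemma 6(ii), with $O=x+\Omega$, gives $p\in S\cap(x+\Omega)$ such that

$$a(p)\in L_k(a(y))\subset M_k,\qquad f(a(p)-c)<1/j\quad(f\in\Phi).$$

Here the inclusion follows from Lemma 1(ii). Thus $(p,a(p))$ is a pair as required in (b), and the claim follows.

By (4), $Ax$ is a singleton for each $x\in S\setminus N$. This proves (i).

Now let $x\in S\setminus N$ be a point at which $A$ is not continuous. There are $j\ge1$ and pairs $(x_n,w_n)\in A$ with $x_n\to x$ and $\|w_n-a(x)\|\ge3/j$. Take $T$, $V$ and $c=c_j(x)$ as above. By (4), $\|w_n-c\|\ge2/j$. Put $u_n:=(w_n-c)/\|w_n-c\|$.

Suppose that $t>0$ and that $y=x_n+tu_n+h$ belongs to $(T\setminus N)\cap V$. By (4), $\|a(y)-c\|\le1/j$. Using (2) with $\lambda=t/\|w_n-c\|$, we obtain

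$$t-\|h\|\le\|y-x_n\|\le\|y-x_n+\lambda(a(y)-w_n)\|=\|h+\lambda(a(y)-c)\|\le\|h\|+\frac t2.$$

Hence $\|h\|\ge t/4$. Given $r>0$ with $B(x,r)\subset V$, take $t=r/2$ and choose $n$ with $\|x_n-x\|<r/4$. The open ball $B(x_n+tu_n,r/8)$ then lies in $B(x,r)$ and misses $T\setminus N$.

So every point of $S\setminus N$ at which $A$ is not continuous is a point of porosity of one of the countably many sets $T\setminus N$. Since $N$ is σ-porous, (ii) follows. □

Taking $Y=E$ and using Baire's theorem, we answer the first part of Question 1.

**Corollary 1.** *Let $E$ be a WCD space, for instance a reflexive space, with any norm. Every accretive operator $A$ on $E$ is continuous at all points of $D(A)$ outside a σ-porous set. In particular, it is continuous at the points of a dense $G_\delta$ subset of $\operatorname{int}D(A)$.*

## 4. Application to Inertial Algorithms and Hammerstein Equations

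Let $X$ be a real Banach space and let $F,K:X\to2^X$. As in [1,15], define an operator on $X\times X$ by

$$B[u,v]:=(Fu-v)\times(Kv+u).\tag{5}$$

Then $u$ solves the Hammerstein inclusion $0\in u+KFu$ if and only if $[u,v]$ is a zero of $B$ for some $v$.

For an operator $B$ on a Banach space $E$, we consider algorithm (1) with summable errors. Given data $d=(d_0,d_1,\dots)\in\ell_1(E)$, an *orbit* is any sequence $\{z_n\}$ with $z_0=d_0$, $z_1=d_1$ and

$$
\begin{cases}
w_n=z_n+\beta_n(z_n-z_{n-1}),\\
z_{n+1}=w_n-\lambda_n\mu_n-\lambda_n\theta_nw_n+d_{n+1},\qquad\mu_n\in Bw_n,\quad n\ge1.
\end{cases}\tag{6}
$$

The parameters $\beta_n,\lambda_n,\theta_n\ge0$ are fixed and otherwise arbitrary. The next theorem says that, for generic data, the selections $\mu_n$ are forced and each iterate is stable. It makes no assertion about convergence as $n\to\infty$.

**Theorem 4.** *Assume one of the following:*

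(a) *$E$ is WCD and $B$ is accretive with $D(B)=E$;*

(b) *$X$ is WCD, $F$ and $K$ are accretive with $D(F)=D(K)=X$, $E=X\times X$, and $B$ is given by (5).*

*Then, for every $d$ in a residual subset of $\ell_1(E)$, algorithm (6) has exactly one orbit $\{z_n\}$. Moreover, if $d^i\to d$ and $\{z_n^i\}$ is any orbit with data $d^i$, then $z_n^i\to z_n$ as $i\to\infty$, for each $n$.*

**Proof.** In both cases, $B$ is continuous at each point of a set $\bigcap_jO_j$, where the $O_j$ are dense and open in $E$. In case (a), this is Corollary 1. In case (b), apply Corollary 1 to $F$ and to $K$, and note that a product of two residual sets is residual. Accretivity of $B$ is not needed in this case.

For $n\ge1$, let $Z_n(d)$ be the set of pairs $(z_{n-1},z_n)$ occurring in orbits with data $d$. Let $G_n$ be the set of points at which the set-valued map $Z_n$ is continuous. It suffices to show that every $G_n$ is residual. Clearly, $G_1=\ell_1(E)$.

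Assume that $G_n$ is residual. On $G_n$, the point $w_n=w_n(d)$ is uniquely determined and depends continuously on $d$. Adding $h$ to the coordinate $d_n$ translates $Z_n(d)$ by $(0,h)$. This operation therefore preserves $G_n$ and moves $w_n(d)$ by $(1+\beta_n)h$. Consequently, each set $\{d\in G_n:w_n(d)\in O_j\}$ is relatively open and dense in $G_n$. The intersection of these sets is residual in $\ell_1(E)$, and by (6) it is contained in $G_{n+1}$. □

## 5. Counterexamples

This section answers the second part of Question 1. As usual, $\omega_1$ is the first uncountable ordinal.

**Theorem 5.** *Suppose that a measure space contains pairwise disjoint sets $Q_\gamma$, $\gamma<\omega_1$, with $0<\mu(Q_\gamma)<\infty$. Then there is an m-accretive operator $A$ on $L_1(\mu)$, with its usual norm, such that every set $Ax$ lies in the closed unit ball and has diameter $2$.*

**Proof.** *Step 1: The resolvents.* For $h\in L_1(\mu)$, put

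$$m_\gamma(h):=\int_{Q_\gamma}|h|\,d\mu,\qquad\tau_\gamma(h):=\sum_{\beta>\gamma}m_\beta(h),\qquad m(h):=\sum_{\gamma}m_\gamma(h).$$

Only countably many $m_\gamma(h)$ are nonzero. Call a function a *top* of $h$ if it has the form

$$\theta h1_{Q_\gamma}+\sum_{\beta>\gamma}h1_{Q_\beta},\qquad\gamma<\omega_1,\quad0\le\theta\le1.\tag{7}$$

Any two tops have comparable absolute values, so a top is determined by its norm. Every $t\in[0,m(h)]$ is the norm of a top. Indeed, if $\gamma$ is the least ordinal with $\tau_\gamma(h)\le t$, then $\tau_\gamma(h)+m_\gamma(h)\ge t$, because this sum equals $m(h)$ for $\gamma=0$ and $\inf_{\alpha<\gamma}\tau_\alpha(h)$ for $\gamma>0$.

For $\lambda>0$, let $T_\lambda h$ be the top of norm $\min\{\lambda,m(h)\}$, and put $R_\lambda h:=h-T_\lambda h$. On a set $Q_\gamma$ with $m_\gamma(h)>0$, we have

$$T_\lambda h=\min\Big\{1,\frac{(\lambda-\tau_\gamma(h))^+}{m_\gamma(h)}\Big\}\,h.\tag{8}$$

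*Step 2: $R_\lambda$ is nonexpansive.* If $0\le h\le k$, the coefficient in (8) for $k$ is at most the one for $h$. Hence $R_\lambda h\le R_\lambda k$. Since $\|T_\lambda h\|\le\|T_\lambda k\|$, we also have $\int(R_\lambda k-R_\lambda h)\le\int(k-h)$. Following Crandall and Tartar [16], we deduce for arbitrary $h,k\ge0$ that

$$\int(R_\lambda h-R_\lambda k)^+\le\int\big(R_\lambda(h\vee k)-R_\lambda k\big)\le\int(h-k)^+.$$

So $R_\lambda$ is nonexpansive on the positive cone.

For general $h$, we have $R_\lambda h=\operatorname{sgn}(h)R_\lambda|h|$ and $0\le R_\lambda|h|\le|h|$. For real numbers $s,t$,

$$|s-t|=\big||s|-|t|\big|+2\min\{|s|,|t|\}1_{\{st<0\}}.$$

It follows that

$$\|R_\lambda h-R_\lambda k\|\le\big\||h|-|k|\big\|+2\int_{\{hk<0\}}\min\{|h|,|k|\}=\|h-k\|.$$

*Step 3: The operator.* Define

$$v\in Ax\quad\Longleftrightarrow\quad T_\lambda(x+\lambda v)=\lambda v\ \text{ for every }\lambda>0.$$

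If $v\in Ax$, then $\|v\|\le1$ and $x=R_\lambda(x+\lambda v)$ for all $\lambda>0$. Step 2 therefore gives (2).

Given $h$, put $v:=T_1h$ and $x:=h-v$, and write $v$ in the form (7). Then $\lambda v$ is a top of $x+\lambda v$, with the same $\gamma$ and with coefficient $\lambda\theta/(1-\theta+\lambda\theta)$. If $m(h)\ge1$, this top has norm $\lambda$. If $m(h)<1$, then $x$ vanishes on every $Q_\beta$, and the top has norm $m(x+\lambda v)<\lambda$. In both cases $T_\lambda(x+\lambda v)=\lambda v$. Hence $h\in x+Ax$, and $A$ is *m*-accretive.

Finally, for any $x$ there is $\gamma<\omega_1$ such that $m_\beta(x)=0$ for all $\beta\ge\gamma$. Both functions $\pm1_{Q_\gamma}/\mu(Q_\gamma)$ then belong to $Ax$. □

**Corollary 2.** *For a semifinite measure $\mu$, the following are equivalent:*

(i) *$\mu$ is σ-finite;*

(ii) *every accretive operator on $L_1(\mu)$ is continuous outside a σ-porous subset of its domain;*

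(iii) *every everywhere defined m-accretive operator on $L_1(\mu)$ is single-valued at some point.*

**Proof.** Corollary 1 gives (i)⇒(ii), and Baire's theorem gives (ii)⇒(iii). Assume (iii), and take a maximal disjoint family of sets of finite positive measure. By Theorem 5, it is countable. By semifiniteness, the complement of its union is null. □

**Remark 2.** Theorem 5 applies to $\ell_1(\omega_1)$, which has the Radon–Nikodým property and an equivalent locally uniformly convex norm (see, e.g., [9]). So neither property can replace WCD in Corollary 1.

The spaces in Theorem 5 are not Asplund. The next result shows that Theorem 1 itself fails for accretive operators.

**Theorem 6.** *There are an Asplund space $E$ and a single-valued m-accretive map $A:E\to E$ such that, for every $x\in E$,*

$$\|Ax\|\le1\qquad\text{and}\qquad\limsup_{y\to x}\|Ay-Ax\|\ge\tfrac12.$$

**Proof.** *Step 1: The space.* Let $\Gamma$ be a set of the cardinality of the continuum. Let $Z$ be the space of bounded, countably supported real functions on $\Gamma$, with the supremum norm. Since $Z$ also has the cardinality of the continuum, there is a bijection $s\mapsto(z_s,r_s)$ of $\Gamma$ onto $Z\times(0,1]$.

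Give $P:=Z\times[0,1]$ the metric $d((z,r),(z',r'))=\|z-z'\|+|r-r'|$. We identify $s\in\Gamma$ with $(z_s,r_s)\in P$, and $x\in Z$ with $(x,0)\in P$. Thus

$$d(s,x)=\|x-z_s\|+r_s>0.$$

Let $\Gamma_0:=\{s\in\Gamma:z_s(s)=0\}$, and let $Z_0$ be the closed subspace of $Z$ consisting of the functions that vanish off $\Gamma_0$. For $x\in Z_0$ and $\alpha\ge0$, define

$$(A_\alpha x)(s):=\frac{x(s)}{d(s,x)+\alpha},\qquad s\in\Gamma.\tag{9}$$

If $s\in\Gamma_0$, then $|x(s)|=|x(s)-z_s(s)|\le d(s,x)$. Hence $A_\alpha x\in Z_0$ and $\|A_\alpha x\|\le1$.

For $p\in P$, put $g_p:=A_0p$ if $p\in Z_0$, and $g_p:=0$ otherwise. Define a seminorm on $Z_0$ by

$$|x|_p:=\limsup_{s\to p,\ s\in\Gamma\setminus\{p\}}|x(s)|.$$

Let $E$ be the set of all $x\in Z_0$ with the following two properties:

(E1) For each $\eta>0$, the closure in $P$ of $\{s:|x(s)|\ge\eta\}$ is countable and compact.

(E2) For each $p\in P$, there is $\kappa\in\mathbb R$ with $|x-\kappa g_p|_p=0$.

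Condition (E1) is preserved by linear combinations and uniform limits. For fixed $p$, condition (E2) describes the sum of $\mathbb Rg_p$ and the kernel of the continuous seminorm $|\cdot|_p$, which is a closed subspace. So $E$ is a Banach space. It contains the indicator $e_s$ of each point $s\in\Gamma_0$.

*Step 2: $E$ is an Asplund space.* If $|g_p|_p>0$, the number $\kappa$ in (E2) is unique and depends linearly on $x$, and we put $\varphi_p(x):=\kappa|g_p|_p$. Otherwise, put $\varphi_p:=0$. In both cases,

$$|\varphi_p(x)|=|x|_p\le\|x\|\qquad(x\in E).$$

Let $H\subset E$ be a closed separable subspace. Applying (E1) to a dense sequence in $H$, we find a countable set $C\subset P$ that contains the closure of $\{s:|x(s)|\ge\eta\}$ for all $x\in H$ and $\eta>0$.

For $0\ne x\in H$, choose $s_n$ with $|x(s_n)|\to\|x\|$. By (E1), we may assume that $s_n\to p\in C$. If $s_n=p$ infinitely often, then $p\in\Gamma$ and $|x(p)|=\|x\|$. Otherwise, $|\varphi_p(x)|=|x|_p=\|x\|$. Thus the evaluations at points of $C\cap\Gamma$ and the functionals $\varphi_p$, $p\in C$, together with their negatives, satisfy the hypothesis of Lemma 4. Hence $H^*$ is separable.

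*Step 3: $A_\alpha(E)\subset E$ for all $\alpha\ge0$.* Multiplication by a bounded continuous function on $P$ preserves (E1) and (E2). This settles the case $\alpha>0$.

Let $\alpha=0$ and $x\in E$. At $p=x$, the function $A_0x=g_p$ satisfies (E2) with $\kappa=1$. At $p\ne x$, we have $|A_0x-x/d(p,x)|_p=0$, so (E2) follows from the same property of $x$.

For (E1), let $D$ be the closure of $\{s:|(A_0x)(s)|\ge\eta\}$. For each $r>0$, the set $\{p\in D:d(p,x)>r\}$ lies in the closure of $\{s:|x(s)|\ge\eta r\}$, which is countable and compact. So $D$ is countable. Moreover, a sequence in $D$ either tends to $x$ or has a subsequence in one of these compact sets. Since $D$ is closed, it is compact.

From now on, $A_\alpha$ denotes the restriction to $E$, and $A:=A_0$.

*Step 4: $A$ is m-accretive.* Let $x,y\in E$ with $\Delta:=\|x-y\|>0$, and let $\alpha,\beta\ge0$. Put $u:=A_\alpha x$ and $v:=A_\beta y$. For $s\in\Gamma$, put $a:=d(s,x)+\alpha$ and $b:=d(s,y)+\beta$. Then $a+b\ge\Delta$ and $|a-b|\le\Delta+|\alpha-\beta|$, while

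$$x(s)-y(s)=\frac{a+b}2\big(u(s)-v(s)\big)+\frac{a-b}2\big(u(s)+v(s)\big).\tag{10}$$

Since $|u(s)+v(s)|\le2$, it follows that

$$u(s)-v(s)\ge-\frac2\Delta\Big(\Delta-\big(x(s)-y(s)\big)+|\alpha-\beta|\Big).$$

Interchanging $(x,\alpha)$ and $(y,\beta)$ if necessary, we can choose $s_n$ with $x(s_n)-y(s_n)\to\Delta$. Evaluating at $s_n$ and passing to the limit, we get

$$\|x-y+\lambda(A_\alpha x-A_\beta y)\|\ge\Delta-\frac{2\lambda|\alpha-\beta|}\Delta\qquad(\lambda>0).\tag{11}$$

Taking $\alpha=\beta$ shows that every $A_\alpha$, including $A$, is accretive.

For $\alpha>0$, identity (10) also shows that $A_\alpha$ is Lipschitz with constant $2/\alpha$. By the contraction principle, $I+\lambda A_\alpha$ is onto for small $\lambda$, so $A_\alpha$ is *m*-accretive. Given $h\in E$, let $x_\alpha\in E$ solve $x_\alpha+A_\alpha x_\alpha=h$. By (11),

$$\|x_\alpha-x_\beta\|^2\le2|\alpha-\beta|.$$

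Hence $x_\alpha$ converges to some $x\in E$ as $\alpha\downarrow0$. Since $d(s,x)>0$, we may pass to the limit in (9) at each coordinate $s$. This gives $x+Ax=h$.

*Step 5: $A$ is nowhere continuous.* Fix $x\in E$. The support of $x$ is countable. So, for all but countably many $r\in(0,1]$, the index $s$ with $(z_s,r_s)=(x,r)$ satisfies $x(s)=0$, and therefore $s\in\Gamma_0$. For such $r$, put $y:=x+re_s\in E$. Then $\|y-x\|=r$ and $d(s,y)=2r$, and consequently

$$(Ax)(s)=0,\qquad(Ay)(s)=\tfrac12.$$

Since $r$ can be taken arbitrarily small, the theorem follows. □

## 6. Conclusions

In a weakly countably determined space, accretivity alone makes an operator single-valued and continuous outside a σ-porous subset of its domain. In particular, the Fréchet smoothness in Veselý's theorem for reflexive spaces can be removed. For everywhere defined accretive operators on such spaces, the selections in the inertial algorithms of [1] are forced for generic starting points and summable errors.

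Among the spaces $L_1(\mu)$ with $\mu$ semifinite, generic continuity holds exactly when $\mu$ is σ-finite. It can also fail on an Asplund space, in contrast with the theory of monotone operators. We do not know whether Corollary 1 extends to all weakly Lindelöf Banach spaces.
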